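# On the Number of Parameters and the Bias Order of Copas' Local Likelihood Density Estimator

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For regular local models with $p$ parameters, the density estimators of Copas (1995) and of Hjort and Jones (1996) have bias of order $h^p$ or $h^{p+1}$. We find the highest possible order when the model may be centred at the point of interest and its scores need not have a nonzero Wronskian there. One explicit, finitely smooth exponential family with three parameters attains any prescribed order, with a nonnegative kernel chosen for that order. Three is the least possible number: under a mild smoothness condition on the model, the maximal bias over smooth densities is never $o(h^2)$ with one parameter, nor $o(h^4)$ with two. With analytic scores the highest order is exactly $2p$. Along a suitable geometric sequence of bandwidths, a suitable two-parameter model attains any prescribed order with a given compactly supported kernel.

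*Keywords:* local likelihood ; kernel weight ; asymptotic bias ; lower bound ; Hermite polynomial

## 1. INTRODUCTION

Local likelihood density estimation goes back to Copas (1995), Hjort and Jones (1996) and Loader (1996). Given a random sample $X_1,\dots,X_n$ from a density $f$, one fits a model $f_\theta=f(\cdot;\theta)$ near a point $x$ and reports $\widehat f_n(x)=f(x;\widehat\theta_n)$. Write $w_h(t)=K\{(t-x)/h\}/K(0)$, where $K$ is a kernel and $h$ a bandwidth. Hjort and Jones, and Loader, choose $\widehat\theta_n$ to maximize

$$\frac1n\sum_{i=1}^n w_h(X_i)\log f(X_i;\theta)-\int w_hf_\theta, \tag{1.1}$$

while Copas maximizes, over those $\theta$ with $\int w_hf_\theta<1$,

$$\frac1n\sum_{i=1}^n w_h(X_i)\log f(X_i;\theta)+\Big\{1-\frac1n\sum_{i=1}^n w_h(X_i)\Big\}\log\Big(1-\int w_hf_\theta\Big). \tag{1.2}$$

Hjort and Jones (1996) found that (1.1) gives bias of order $h^2$ with one or two parameters and $h^4$ with three or four. They attributed the order to the number $p$ of parameters, whatever the form of the model. Kim, Park and Kim (2001) obtained the same expansions for (1.2). Their Remark 2 states the general rule, namely $h^p$ for even $p$ and $h^{p+1}$ for odd $p$. Park, Kim and Jones (2002) gave a unified small $h$ theory for the class of Eguchi and Copas (1998), and showed that (1.1) and (1.2) are among its best members.

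Some improvement is known to be possible. Cheng, Choi, Fan and Hall (2000) reached $h^3$ with a two-parameter fit made slightly away from $x$, and $h^4$ by averaging two such fits. In regression, Einbeck (2004) studied bias reduction through non-polynomial local bases.

Kim, Park and Kim assume that the scores are functionally independent. Their proofs use this in a stronger form: the Wronskian matrix of the scores must be nonsingular at $x$. We ask how far their rule can be improved without this condition. It turns out that the number of parameters ceases to limit the order as soon as it reaches three. Fix an irrational $a>0$ and consider

$$f(t;\theta)=\exp\Big[\theta_1+|t-x|^a\big\{\theta_2\cos(\log|t-x|)+\theta_3\sin(\log|t-x|)\big\}\Big], \tag{1.3}$$

with $f(x;\theta)=e^{\theta_1}$ and $\theta\in\mathbb R^3$. This model does not involve $h$, and for $a=2\pi$, say, it has six continuous derivatives. We show that, for every $s$, some nonnegative kernel gives it bias $O(h^s)$ at densities that are positive and $s$ times continuously differentiable near $x$. The stochastic error keeps its usual order $(nh)^{-1/2}$.

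Together with our other results, this determines the highest order of the maximal bias attainable with at most $p$ parameters, under the assumptions of Section 2:

| Models and bandwidths | $p=1$ | $p=2$ | $p\ge3$ |
|---|---|---|---|
| Nonsingular Wronskian (the earlier rule) | 2 | 2 | $2\lceil p/2\rceil$ |
| Analytic scores | 2 | 4 | $2p$ |
| Finitely smooth, all small $h$ | 2 | 4 | unbounded |
| Finitely smooth, geometric sequence of $h$ | 2 | unbounded | unbounded |

To see why (1.3) can work, recall that the equivalent kernel of a local fit is $K$ times a combination of the scores, and that a kernel of high order must change sign many times (Gasser, Müller and Mammitzsch, 1985). The scores of (1.3) oscillate, and their span is unchanged by dilations about $x$. This does not suffice, because the fit is nonlinear and its quadratic terms would generally restore a bias of order $h^4$. The main step is to show that the linear and nonlinear terms can all be cancelled while $K$ stays nonnegative. The separation argument for moment cones and the determinant identity used below are classical; see Karlin and Studden (1966).

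## 2. ASYMPTOTIC PROPERTIES

Let $s\ge2$ be an integer and $u_\theta(t)=\partial\log f(t;\theta)/\partial\theta$. We use the following assumptions:

(A.1) $K$ is a bounded symmetric probability density with compact support, and $K\le K(0)$ ;

(A.2) $\theta$ ranges over an open subset of $\mathbb R^p$, and for $t$ near $x$ the functions $f(t;\theta)>0$ and $u_\theta(t)$ are continuous in $(t,\theta)$ ;

(A.3) for some $\theta^\circ$, the function $f(\cdot;\theta^\circ)$ is $s$ times continuously differentiable near $x$, and so is some linear combination $v_0$ of the components of $u_{\theta^\circ}$ with $v_0(x)=1$.

A *kernel* will always mean a function satisfying (A.1). Assumption (A.3) is needed only for the lower bounds. It holds whenever the model and its scores have $s$ continuous derivatives in $t$, unless $u_\theta(x)=0$ for all $\theta$. The models constructed here satisfy it for every $s$, with $\theta^\circ=0$ and $v_0=1$. Like Loader's, they are not normalized.

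Differentiating the expectations of (1.1) and (1.2) gives, respectively, the equations

$$\int w_hu_\theta\,(f-f_\theta)=0, \tag{2.1}$$

$$\int w_hu_\theta\Big(f-\frac{1-\int w_hf}{1-\int w_hf_\theta}\,f_\theta\Big)=0 . \tag{2.2}$$

Let $\mathcal F(s,M)$ be the class of densities which, on $|t-x|\le1/M$, are $s$ times continuously differentiable and satisfy $f\ge1/M$ and $|f^{(k)}|\le M$ for $0\le k\le s$. For either likelihood, the maximal asymptotic bias is

$$b(h)=\sup|f(x;\theta_h)-f(x)|,$$

taken over $f\in\mathcal F(s,M)$ and the solutions $\theta_h$ of the corresponding equation. Kim, Park and Kim (2001) assume that this solution is unique.

We say that a model *attains order $s$* along a set of bandwidths if the following hold for both likelihoods, for every $M$ and uniformly over $\mathcal F(s,M)$, as $h\to0$ in that set:

(a) $\theta_h$ exists and is unique for small $h$, and $b(h)=O(h^s)$ ;

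(b) if $nh\to\infty$, the maximizer $\widehat\theta_n$ exists and is unique with probability tending to one, and
$$\widehat f_n(x)-f(x)=O_p\{h^s+(nh)^{-1/2}\}.$$

For the first result put

$$y_1(z)=|z|^a\cos(\log|z|),\qquad y_2(z)=|z|^a\sin(\log|z|),\qquad \psi=(1,y_1,y_2)^t,$$

and let $e_1$ be the first unit vector.

**Theorem 1.** *Let $a>0$ be irrational and $s\ge3$. For every kernel $K_0$ and every $\delta>0$ there is a kernel $K$ with $\int|K-K_0|<\delta$, infinitely differentiable if $K_0$ is, with which the model (1.3) attains order $s$ along all bandwidths. Moreover, for $f\in\mathcal F(s,M)$, as $h\to0$ and $nh\to\infty$,*

$$(nh)^{1/2}\{\widehat f_n(x)-f(x;\theta_h)\}\to_d N\Big(0,\ f(x)\int(e_1^tS^{-1}\psi)^2K^2\Big),\qquad S=\int\psi\psi^tK. \tag{2.3}$$

If the bandwidth is restricted, one parameter can be dropped and the kernel can be prescribed, for example as the Epanechnikov kernel.

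**Theorem 2.** *Let $K$ be any kernel and $s\ge3$. There are $c>0$, $\lambda\in(0,1)$ and a two-parameter model that attains order $s$ along the bandwidths $c\lambda^i$, $i=1,2,\dots$. The model does not depend on $h$, and it and its scores are $s$ times continuously differentiable in $t$.*

The next result shows that neither theorem holds with fewer parameters, and that neither has an analogue for analytic models.

**Theorem 3.** *Assume (A.1)–(A.3) and let $M$ be sufficiently large. Then for either likelihood, as $h\to0$:*

*(i) if $p=1$, then $\liminf b(h)/h^2>0$ ;*

*(ii) if $p=2$, then $\limsup b(h)/h^4>0$ ;*

*(iii) if $u_{\theta^\circ}$ is real analytic near $x$, then $\liminf b(h)/h^{2p}>0$.*

*These exponents are sharp: with any kernel, the model $\exp\{\sum_{k=1}^p\theta_k(t-x)^{2k-2}\}$ attains order $2p$ along all bandwidths.*

By Theorem 2, the upper limit in (ii) cannot be replaced by a lower limit when $s\ge5$.

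**Remark 1.** A bandwidth of order $n^{-1/(2s+1)}$ can be found in any geometric sequence. Hence the estimators of Theorems 1 and 2 converge at the rate $n^{-s/(2s+1)}$, which is optimal for this smoothness (Farrell, 1972; Stone, 1980).

**Remark 2.** These results do not contradict the earlier expansions. Our models are recentred at each $x$, and for $p\ge2$ their Wronskian there is zero or undefined. In Theorem 1 the last two components of $\theta_h$ are $O(h^{2-a})$, so they tend to zero if $a<2$ but may diverge if $a>2$. The kernel constructed is $K_0$ with small distant bumps added, and is not unimodal. We make no claim about finite sample performance.

**Remark 3.** Theorem 1 holds in $\mathbb R^d$, still with three parameters, if $|\cdot|$ is the Euclidean norm, the kernels are radial and $nh$ is replaced by $nh^d$. Indeed, the average of $f(x+hz)$ over a sphere about $z=0$ expands in even powers of $h|z|$. This gives (3.1) below for radial functions, with different coefficients, and the rest of the proof is unchanged.

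## 3. PROOFS

Take $x=0$. Let $Z$ have density $K$, let $E$ denote expectation over $Z$, and put $\mu_j=EZ^j$. Let $m$ be the largest integer with $2m<s$, so that $2m+2\ge s$. All order symbols are uniform over $\mathcal F(s,M)$. Define

$$N\phi=E\{\phi(Z)f(hZ)\},\qquad \widehat N\phi=\frac1{nh}\sum_{i=1}^nK(X_i/h)\,\phi(X_i/h).$$

For continuous $\phi$, Chebyshev's inequality gives $\widehat N\phi=N\phi+O_p\{(nh)^{-1/2}\}$. If $\phi$ is also even, Taylor's theorem gives

$$N\phi=f(0)E\phi+\sum_{j=1}^m\frac{f^{(2j)}(0)h^{2j}}{(2j)!}E(Z^{2j}\phi)+O(h^s). \tag{3.1}$$

Every model we construct has the form $e^{\theta_1}g(t;\theta_2,\dots,\theta_p)$ with $\theta_1\in\mathbb R$. Put $\bar w=n^{-1}\sum w_h(X_i)$, which lies in $(0,1)$ with probability tending to one. Both (1.1) and (1.2) are then strictly concave in $\theta_1$ and stationary exactly where $\int w_hf_\theta=\bar w$. After maximization over $\theta_1$ they differ by a constant. They therefore have the same stationary points and maximizers, and the same is true of their expectations. For the upper bounds it thus suffices to treat (1.1).

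**Lemma 1.** *Let $\psi$ be any continuous $\mathbb R^p$-valued function with first component $1$, with $\psi(0)=e_1$ and with $S=E\psi\psi^t$ nonsingular. Suppose that $f(hz;\theta)=\exp\{\beta^t\psi(z)\}$, where $\theta\mapsto\beta$ is a linear bijection of $\mathbb R^p$ for each $h$. Put $\Lambda(\beta)=E\{\psi\exp(\beta^t\psi)\}$. Suppose also that for each $f\in\mathcal F(s,M)$ there is $\beta^*$ with*

$$\beta_1^*=\log f(0),\qquad \beta^*-\beta_1^*e_1=o(1),\qquad \Lambda(\beta^*)=N\psi+O(h^s).$$

*Then the model attains order $s$ along all bandwidths, and (2.3) holds.*

*Proof.* The likelihood (1.1) is a positive multiple of the strictly concave function $\beta^t\widehat N\psi-E\exp(\beta^t\psi)$. The sample and population equations are $\Lambda(\beta)=\widehat N\psi$ and $\Lambda(\beta)=N\psi$.

The map $\Lambda$ has a positive definite Jacobian, so it is a diffeomorphism onto an open set. Its inverse is Lipschitz in a neighborhood of the compact set $\{\Lambda(\alpha e_1):|\alpha|\le\log M\}$. This neighborhood eventually contains $\Lambda(\beta^*)$ and $N\psi$, and it contains $\widehat N\psi$ with probability tending to one. Since $f(0;\theta)=e^{\beta_1}$, properties (a) and (b) follow.

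By Lindeberg's theorem, $(nh)^{1/2}(\widehat N\psi-N\psi)$ is asymptotically normal with covariance $f(0)\int\psi\psi^tK^2$. The Jacobian of $\Lambda$ at $\{\log f(0)\}e_1$ is $f(0)S$, so the delta method gives (2.3). ∎

Define polynomials $H_j$ by

$$\exp(\tau y_1-\tau^2y_2/2)=\sum_{j\ge0}H_j(y_1,y_2)\,\tau^j/j!\,.$$

Then $H_1=y_1$ and $H_j(Ry_1,R^2y_2)=R^jH_j(y_1,y_2)$. Also $H_j(\cdot,1)$ is the $j$-th Hermite polynomial, orthogonal with respect to the standard normal distribution. When no arguments are shown, $H_j$ means $H_j(y_1(z),y_2(z))$.

**Lemma 2.** *If $a>0$ is irrational, every linear combination of the $4m$ functions*

$$z^{2j}(y_1-1),\qquad z^{2j}y_2,\qquad H_j\,(y_1-1),\qquad H_j\,y_2\qquad(j=1,\dots,m) \tag{3.2}$$

*with coefficients not all zero is negative at some $z>0$.*

*Proof.* Suppose that such a combination $F$ is nonnegative on $(0,\infty)$. Give the four functions in (3.2) the weights

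$$1+4j/a,\qquad 2+4j/a,\qquad j+1,\qquad j+2,$$

respectively. Let $d$ be the largest weight that occurs in $F$ with a nonzero coefficient. For $\xi\in\mathbb R$ and $\sigma=\pm1$, put

$$R_k=\exp\{a(2\pi k+\sigma\pi/2)/2\},\qquad z_k=R_k^{2/a}\exp(-\sigma\xi/R_k).$$

Then $\cos(\log z_k)=\sin(\xi/R_k)$ and $\sin(\log z_k)=\sigma\cos(\xi/R_k)$. Hence, as $k\to\infty$,

$$y_1(z_k)/R_k\to\xi,\qquad y_2(z_k)/R_k^2\to\sigma,\qquad z_k^{2j}/R_k^{4j/a}\to1.$$

Each function in (3.2), evaluated at $z_k$ and divided by $R_k$ raised to its weight, therefore converges. The four limits are $\xi$, $\sigma$, $\xi H_j(\xi,\sigma)$ and $\sigma H_j(\xi,\sigma)$. Thus $F(z_k)/R_k^d$ has a limit $F^*(\xi,\sigma)\ge0$, to which only the terms of weight $d$ contribute. There are three cases.

Suppose that $d$ is irrational. Since $a$ is irrational, only one function has weight $d$. Then $F^*$ is a nonzero multiple of $\xi$ or of $\sigma$, which contradicts $F^*\ge0$.

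Suppose that $d$ is an integer and $d\ge3$. Then

$$F^*(\xi,1)=c\,\xi H_{d-1}(\xi,1)+c'H_{d-2}(\xi,1),\qquad (c,c')\ne(0,0).$$

This is a nonzero polynomial, because its two terms have different degrees. Its standard normal mean is zero, because $d-1\ge2$ and $d-2\ge1$. So it takes negative values, again a contradiction.

The remaining case is $d=2$, in which

$$F=(y_1-1)\Big(c_0y_1+\sum_{j=1}^mc_jz^{2j}\Big),\qquad c_0\neq0 .$$

The first factor changes sign at infinitely many points $z>0$, and the second must vanish at each of them. Since $y_1=1$ at these points, the nonzero polynomial $c_0+\sum c_jz^{2j}$ has infinitely many roots, which is impossible. ∎

**Proof of Theorem 1.** We first construct the kernel. Let $\Gamma(z)\in\mathbb R^{4m}$ be the vector of the functions (3.2). It is even and continuous, and $\Gamma(0)=0$. Consider the convex cone of all vectors $\int\Gamma k$, where $k\ge0$ is even and infinitely differentiable with compact support not containing $0$.

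If this cone were not all of $\mathbb R^{4m}$, it would lie in a half-space $\{\gamma:c^t\gamma\ge0\}$ with $c\neq0$. That would give $c^t\Gamma\ge0$ on $(0,\infty)$, contrary to Lemma 2. Hence we can fix such functions $k_i^\pm$ with $\int\Gamma k_i^\pm$ equal to plus or minus the $i$-th unit vector.

Put $K_{0,\epsilon}(z)=K_0(z/\epsilon)/\epsilon$. Then $\int\Gamma K_{0,\epsilon}\to0$ as $\epsilon\to0$. So there is a combination $k_\epsilon$ of the $k_i^\pm$, with nonnegative coefficients tending to zero, such that $\int\Gamma(K_{0,\epsilon}+k_\epsilon)=0$. Let

$$K=\frac{K_{0,\epsilon}+k_\epsilon}{1+\int k_\epsilon}.$$

For small $\epsilon$ the two summands have disjoint supports and $K\le K(0)$. Moreover $\int|K-K_{0,\epsilon}|\le2\int k_\epsilon<\delta$. The kernel in the statement is $\epsilon K(\epsilon z)$. This rescaling only multiplies the bandwidth by a constant and preserves the span of the components of $\psi$, so we may work with $K$.

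Put $e_*=(1,1,0)^t$. The identity $E\Gamma(Z)=0$ says that

$$E(q\psi)=(Eq)\,e_*\qquad\text{for } q=z^{2j}\text{ and } q=H_j,\quad j=1,\dots,m. \tag{3.3}$$

By (3.1) and (3.3),

$$N\psi=f(0)(E\psi+\rho_he_*)+O(h^s),\qquad \rho_h=\sum_{j=1}^m\frac{f^{(2j)}(0)\,\mu_{2j}h^{2j}}{(2j)!\,f(0)}=O(h^2).$$

By (3.3) and the definition of $H_j$, as $\tau\to0$,

$$E\{\psi\exp(\tau y_1-\tau^2y_2/2)\}=E\psi+\kappa(\tau)e_*+O(|\tau|^{m+1}),\qquad \kappa(\tau)=\sum_{j=1}^m\frac{EH_j}{j!}\,\tau^j .$$

The density and the model thus move the vector $E\psi$ in the same direction $e_*$.

Taking $q=H_1=y_1$ in (3.3) shows that $\kappa'(0)=Ey_1=Ey_1^2>0$. For small $h$ we can therefore solve $\kappa(\tau)=\rho_h$ with $\tau=O(h^2)$. Since $|\tau|^{m+1}=O(h^s)$, the vector

$$\beta^*=(\log f(0),\ \tau,\ -\tau^2/2)^t$$

satisfies $\Lambda(\beta^*)=N\psi+O(h^s)$.

Finally, $(y_1,y_2)(hz)$ is $h^a$ times a rotation of $(y_1,y_2)(z)$, so the model has the form required in Lemma 1. The components of $\psi$ are analytic and linearly independent on $(0,\infty)$, so $S$ is nonsingular. Lemma 1 completes the proof. ∎

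**Proof of Theorem 2.** Rescale $K$ so that its support lies in $[-1,1]$. This accounts for the constant $c$, and we now take $h=\lambda^i$. In this proof $a$ is an even integer greater than $s$.

*Step 1: self-similar functions.* Let $\mathcal P$ be the span of $1,z^2,\dots,z^{2m}$. For $\lambda<1/3$, choose an even, infinitely differentiable $\omega$ with $0\le\omega\le1$, supported in $2\lambda<|z|<2$ and equal to $1$ on $3\lambda\le|z|\le1$. For $P\in\mathcal P$ and $1\le k\le m$, define

$$T_kP(z)=\sum_{l\in\mathbb Z}\lambda^{akl}\,(\omega P)(\lambda^{-l}z).$$

The terms have disjoint supports, and $T_kP(\lambda z)=\lambda^{ak}T_kP(z)$. So $T_kP$ is $z^{ak}$ times a smooth periodic function of $\log|z|$. In particular it vanishes at $0$ and has $s$ continuous derivatives.

On $[-1,1]$ the function $T_kP$ is bounded by $\max_{[-2,2]}|P|$, and it equals $P$ for $|z|\ge3\lambda$. Hence $T_kP\to P$ in $L^2(K)$ as $\lambda\to0$, uniformly over bounded subsets of $\mathcal P$.

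*Step 2: the coefficients.* Let $q$ be the projection of $1$ on the span of $z^2,\dots,z^{2m}$ in $L^2(K)$. Put $\Delta=E(1-q)^2=E(1-q)>0$ and $q_r=1-r(1-q)$ for $1/2\le r\le3/2$. Then

$$E\{Z^{2j}(q_r-1)\}=0\quad(1\le j\le m),\qquad E(q_r-1)=-r\Delta,\qquad E\{q_r(q_r-1)\}=\Delta(r^2-r).$$

For small $\lambda$ there is a unique $P_r\in\mathcal P$ with $T_1P_r-q_r$ orthogonal to $\mathcal P$, because the matrix of these equations tends to a nonsingular Gram matrix. It is continuous in $r$, and $T_1P_r\to q_r$ in $L^2(K)$ uniformly in $r$. Since $r^2-r$ changes sign at $r=1$, the intermediate value theorem gives an $r$ for which $\ell_1=T_1P_r$ satisfies

$$E\{Z^{2j}(\ell_1-1)\}=0\quad(1\le j\le m),\qquad E\{\ell_1(\ell_1-1)\}=0,\qquad E(\ell_1-1)\ne0. \tag{3.4}$$

As $\lambda\to0$ we have $r\to1$, and so $\ell_1\to q$. The first and last conditions in (3.4) also imply $\operatorname{var}\ell_1(Z)>0$.

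Write $G_0(z,\beta)=\sum_{k=1}^m\beta^k\ell_k(z)$ for scalar $\beta$, and let a dot denote differentiation in $\beta$. We choose $\ell_k\in T_k\mathcal P$, for $k=2,\dots,m$, so that

$$E(Z^{2j}\ell_k)=0\quad(1\le j\le m),\qquad E\{(\dot G_0-1)(e^{G_0}-1)\}=O(|\beta|^{m+1}). \tag{3.5}$$

In the last expectation the coefficient of $\beta$ vanishes by (3.4). For $2\le k\le m$, the coefficient of $\beta^k$ is

$$E[\{(k+1)\ell_1-1\}\ell_k]+\text{a quantity depending only on }\ell_1,\dots,\ell_{k-1}.$$

Thus $\ell_k=T_kP$ must solve $m+1$ linear equations. As $\lambda\to0$, their matrix tends to that of the inner products of $P$ with $(k+1)q-1,z^2,\dots,z^{2m}$. These functions form a basis of $\mathcal P$, since $q(0)=0$. So the equations can be solved successively for small $\lambda$. Fix such a $\lambda$.

*Step 3: the model.* Let $\chi$ be infinitely differentiable, equal to $1$ on $[-1,1]$ and zero outside $[-2,2]$. For $0<\epsilon<1$ put

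$$G(z,\beta)=\beta\ell_1(z)+\chi(\beta z^a/\epsilon)\sum_{k=2}^m\beta^k\ell_k(z),\qquad f(t;\theta)=\exp\{\theta_1+G(t,\theta_2)\}.$$

This model has the required smoothness. For $h=\lambda^i$ we have $G(hz,\theta_2)=G(z,\beta)$ with $\beta=h^a\theta_2$.

The second term of $G$ is a smooth function of $(\beta z^a,\log|z|)$. It is periodic in the second argument, vanishes to second order at $\beta z^a=0$, and is zero for $|\beta z^a|\ge2\epsilon$. Hence, for $|z|\le1$ and all $\beta$,

$$|G-\beta\ell_1|\le C\epsilon^2,\qquad|\dot G-\ell_1|\le C\epsilon,\qquad|\ddot G|\le C, \tag{3.6}$$

with $C$ independent of $\epsilon$. For fixed $\epsilon$, the $z$-derivatives of $\dot G$ and $\ddot G$ are also bounded on $[-1,1]$, uniformly in $\beta$.

We treat the population and the sample together. In the sample case, read $\widehat N$ for $N$ and interpret orders in probability. Let $\nu=0$ for the population and $\nu=(nh)^{-1/2}$ for the sample. The likelihood equations are

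$$N1=e^{\theta_1}Ee^G,\qquad N\dot G=e^{\theta_1}E(\dot Ge^G). \tag{3.7}$$

After maximization over $\theta_1$, the derivative of the likelihood in $\beta$ is a negative multiple of

$$\Psi(\beta)=E_\beta\dot G-N\dot G/N1,$$

where $E_\beta$ refers to the density proportional to $Ke^G$.

The functions $\dot G(\cdot,\beta)$ and $\ddot G(\cdot,\beta)$, $\beta\in\mathbb R$, form a bounded equicontinuous family on $[-1,1]$. By the Arzelà–Ascoli theorem, $N\phi/N1\to E\phi$ uniformly over this family. Together with (3.6) this gives

$$\Psi(\beta)=\frac{E(\ell_1e^{\beta\ell_1})}{Ee^{\beta\ell_1}}-E\ell_1+O(\epsilon)+o(1)\qquad\text{uniformly in }\beta\in\mathbb R,$$

$$\dot\Psi(\beta)=\operatorname{var}_\beta\dot G+E_\beta\ddot G-\frac{N\ddot G}{N1}=\operatorname{var}\ell_1+O(|\beta|+\epsilon)+o(1)\qquad\text{uniformly in }|\beta|\le1.$$

The constants in these $O$ terms do not depend on $\epsilon$ or $M$. The main term of $\Psi$ is strictly increasing and vanishes at $0$.

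Fix a small $\beta_0>0$, and then a sufficiently small $\epsilon$. Eventually $\Psi$ has the sign of $\beta$ for $|\beta|\ge\beta_0$, and $\dot\Psi\ge\frac12\operatorname{var}\ell_1$ for $|\beta|\le\beta_0$. So (3.7) has exactly one solution, and it is the global maximizer. By (3.1), $\Psi(0)=O(h^2+\nu)$, and hence the solution has $\beta=O(h^2+\nu)$. In particular, at this $\beta$ we eventually have $G=G_0$ and $\dot G=\dot G_0$ on $[-1,1]$.

Subtracting the two equations in (3.7) gives

$$N(\dot G_0-1)=e^{\theta_1}E\{(\dot G_0-1)e^{G_0}\}.$$

On the left apply (3.1) to $\ell_1-1,\ell_2,\dots,\ell_m$, all of which are orthogonal to $z^2,\dots,z^{2m}$. On the right use (3.5). We obtain

$$f(0)E(\dot G_0-1)+O(h^s+\nu)=e^{\theta_1}\{E(\dot G_0-1)+O(|\beta|^{m+1})\}.$$

Here $|\beta|^{m+1}=O(h^s+\nu)$, and $E(\dot G_0-1)\to E(\ell_1-1)\ne0$. Therefore $f(0;\theta)=e^{\theta_1}=f(0)+O(h^s+\nu)$. ∎

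For the lower bounds, write $f^\circ=f(\cdot;\theta^\circ)$. Let $V$ be the span of the components of $u_{\theta^\circ}/v_0$. It contains the constants and has dimension at most $p$.

**Lemma 3.** *Assume (A.1)–(A.3) and let $r\ge1$. Suppose that for each $h$ in some set there is a polynomial $P_h$ of degree at most $r$, with $P_h(0)=1$ and coefficients bounded uniformly in $h$, such that*

$$E\{P_h(Z)v(hZ)\}=0\qquad\text{for all } v\in V.$$

*Then, for large $M$ and for either likelihood, $b(h)\ge h^r/2$ for all small $h$ in that set.*

*Proof.* Near $0$ put $g(t)=h^rP_h(t/h)/v_0(t)$, and let $\gamma=\int w_hg=O(h^{r+1})$. By hypothesis $\int w_hu_{\theta^\circ}g=0$. Hence $\theta^\circ$ solves (2.1) if $f=f^\circ+g$ near $0$.

If instead $f=(1-\gamma)f^\circ+g$ near $0$, then

$$1-\int w_hf=(1-\gamma)\Big(1-\int w_hf^\circ\Big).$$

The bracket in (2.2) at $\theta^\circ$ then equals $g$, so $\theta^\circ$ solves (2.2).

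Near $0$, the function $g$ is $O\{(|t|+h)^r\}$, and its derivatives up to order $s$ are bounded uniformly in $h\le1$. For large $M$ and small $h$, both choices of $f$ therefore satisfy the inequalities defining $\mathcal F(s,M)$ and have mass less than one on $|t|\le1/M$. They extend to members of $\mathcal F(s,M)$. In both cases $|f(0;\theta^\circ)-f(0)|=h^r\{1+O(h)\}$. ∎

**Proof of Theorem 3.** (i) Here $V$ consists of the constants. Apply Lemma 3 with $P_h(z)=1-z^2/\mu_2$.

(ii) Rescale $K$ so that the largest point of the support of the distribution of $Z$ is $1$. The space $V$ is spanned by $1$ and a continuous function $v$ with $v(0)=0$, possibly identically zero. We shall use even polynomials, so we may replace $v$ by its even part. For $j=1,2$ put

$$Q_j(z)=\frac{z^{2j-2}}{\mu_{2j-2}}-\frac{z^{2j}}{\mu_{2j}},\qquad d_j(h)=E\{Q_j(Z)v(hZ)\}.$$

Note that $EQ_j=0$, $Q_1(0)=1$ and $Q_2(0)=0$.

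Suppose that $|d_1(h)|\le C|d_2(h)|$ for some $C$ along a sequence $h\to0$. Then Lemma 3 applies with $r=4$ and $P_h=Q_1-\{d_1(h)/d_2(h)\}Q_2$, where $0/0$ is read as $0$. This proves (ii).

Otherwise, for each $\epsilon>0$ we have $|d_2(h)|<\epsilon|d_1(h)|$ for all small $h$. We show that this is impossible. The continuous function $d_1$ has no small positive zeros, so after changing the sign of $v$ if necessary we may assume $d_1>0$. For $0\le z\le1$ put

$$\eta_j(z)=2\int_0^zQ_jK .$$

Then $\eta_j(0)=\eta_j(1)=0$ and $\eta_j(z)=O(z)$. Also $\eta_j\ge0$, since $Q_j$ changes sign once on $(0,\infty)$, from positive to negative. Fubini's theorem and integration by parts give

$$\int_\delta^hd_j(t)\frac{dt}t=\int_0^1\eta_j'(z)\int_{\delta z}^{hz}v(t)\frac{dt}t\,dz=-\int_0^1\eta_j(z)\{v(hz)-v(\delta z)\}\frac{dz}z .$$

Letting $\delta\to0$, we find

$$D_j(h):=\int_0^hd_j(t)\frac{dt}t=-\int_0^1\eta_j(z)v(hz)\frac{dz}z .$$

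For small $h$, the function $D_1$ is positive and increasing, and $|D_2|\le\epsilon D_1$. Using the last formula and Fubini's theorem again,

$$\int_0^1\eta_2(z)D_1(hz)\frac{dz}z=\int_0^1\eta_1(z)D_2(hz)\frac{dz}z\le\epsilon\int_0^1\eta_1(z)D_1(hz)\frac{dz}z. \tag{3.8}$$

Since $\mu_4<\mu_2$, we may fix $z_0<1$ with $z_0>(\mu_4/\mu_2)^{1/2}$. On $[z_0,1]$ the function $-Q_2$ is bounded below by a positive constant, and $\eta_j(z)=-2\int_z^1Q_jK$. Hence $\eta_2>0$ and $\eta_1\le C\eta_2$ on $[z_0,1)$. By the monotonicity of $D_1$,

$$\int_0^{z_0}\eta_1(z)D_1(hz)\frac{dz}z\le D_1(hz_0)\int_0^1\eta_1(z)\frac{dz}z\le C'\int_{z_0}^1\eta_2(z)D_1(hz)\frac{dz}z .$$

Here $C$ and $C'$ depend only on $K$. So the right side of (3.8) is at most $\epsilon(C+C')$ times the left side, which is positive and finite. This is a contradiction when $\epsilon<1/(C+C')$.

(iii) The elements of $V$ are now analytic. By Gaussian elimination on their Taylor coefficients, $V$ has a basis $v_i(t)=t^{a_i}\{1+O(t)\}$ with distinct integers $a_i\ge0$. Suppose that $k_0$ of the $a_i$ are even and $k_1$ are odd, so that $k_0+k_1\le p$. Let the integers $b_j$ be $2,4,\dots,2k_0$ together with $1,3,\dots,2k_1-1$. We look for

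$$P_h(z)=1+\sum_jc_jz^{b_j}\qquad\text{such that}\qquad E\{P_h(Z)\,h^{-a_i}v_i(hZ)\}=0\ \text{ for all } i.$$

As $h\to0$, the right side of this linear system for the $c_j$ converges, and its matrix tends to $(\mu_{a_i+b_j})$. By the symmetry of $K$ the limit has two diagonal blocks, one for each parity. By Andréief's identity, a block of size $k$ has determinant

$$\frac1{k!}\,E\big\{\det(|Z_l|^{a_i})\,\det(|Z_l|^{b_j})\big\},$$

where $Z_1,\dots,Z_k$ are independent copies of $Z$. With the exponents in increasing order, the two generalized Vandermonde determinants are almost surely nonzero and of the same sign. So each block is nonsingular, and the system has a bounded solution for all small $h$. Lemma 3 applies with $r=2p$.

It remains to prove sharpness. Take $s=2p$ and $\psi(z)=(1,z^2,\dots,z^{2p-2})^t$. Since $K$ and $\psi$ are even, $N\psi$ is unchanged when $f$ is replaced by $f_e(t)=\{f(t)+f(-t)\}/2$. Taylor's theorem gives $\log f_e(hz)=\beta^{*t}\psi(z)+O(h^{2p})$ on the support of $K$, with $\beta_1^*=\log f(0)$ and the other components of $\beta^*$ of order $O(h^2)$. Hence $\Lambda(\beta^*)=N\psi+O(h^{2p})$, and Lemma 1 applies. ∎
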